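# The Price of Noise-corrected GRPO: From Reward Channels to Worst-Case Prompt Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing corrections for verifier noise recover the gradient of Dr.GRPO exactly, but that of Group Relative Policy Optimization (GRPO) only approximately. We determine the worst-case cost of closing this gap. We consider the tasks that noiseless GRPO with a large group size $G$ solves in polynomially many steps, stably under inverse-polynomial gradient errors, and in which sampled prompts and responses rarely repeat. Each response receives one score, drawn independently from a known channel applied to its correctness. A learner may score at most $n$ responses per prompt.

For every informative channel, discrete or continuous, and every $n$ in an explicit range, we determine the number of prompts needed up to constant factors in the exponent. The answer depends only on the channel's Fisher information. For fixed Bernoulli flip rates, not both zero, keeping $n=G$ costs $\exp(\Theta(G^{1/3}\log^{2/3}G))$ prompts, and polynomially many suffice exactly when $n=\Omega(G^2/\log G)$. The lower bound concerns final accuracy and holds for every algorithm. An explicit group-based gradient estimator attains it.

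## 1. Introduction

Reinforcement learning with verifiable rewards (RLVR) trains a language model on automatic judgments of correctness. These judgments are sometimes wrong. El Mansouri et al. (2025) model the errors as Bernoulli flips of a latent reward $r^*$, and ask whether a group-based update can recover the clean gradient.

For Dr.GRPO, an affine correction of the reward suffices. For GRPO, standardization cancels any such correction. They therefore also estimate the clean standard deviation, which gives a consistent approximation.

This leaves the main question open. **If GRPO learns a task from clean rewards, what does it take to learn the same task from noisy ones?** A better variance estimator might be enough, or a different algorithm altogether.

We show that at a fixed number of rollouts per prompt, neither is enough. A clean group of size $G$ distinguishes a success probability of $0$ from one of order $1/G$, and GRPO uses this distinction to weight prompts. False positives blur it. We compute how many additional prompts are needed to compensate.

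**Our contributions are as follows.** The complexity bounds are worst-case over tasks that clean GRPO solves stably in $T$ steps, for large $G$ and $G^{10}\le T\le e^{\sqrt G}$. Noise is class-conditional, each response has a single score, and sampled prompts and responses rarely repeat.

- **A lower bound for all algorithms (Theorem 4.3).** There are log-linear tasks on which clean GRPO reaches 90% accuracy, while a noisy learner with too few prompts and rollouts reaches at most 10%. The learner may know the channel, choose its own responses and use unlimited computation.

- **A matching correction for every known channel (Theorems 5.2 and 5.3).** For group sizes between an explicit floor and $T$, one equation in the Fisher information gives the exponent of the prompt complexity up to universal constants. For Bernoulli flips and $n\ge G$, the exponent is
$$\Theta\Big(\log T+\big(vG^2\log^2T/n\big)^{1/3}\Big),$$
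where $v$ measures the noise. For a fixed channel and $T=G^{10}$, correction at $n=G$ has polynomial cost if and only if the verifier sometimes certifies correctness and sometimes certifies incorrectness.

- **An obstruction from prompt-dependent flip rates (Theorem 5.7).** If the rates vary across prompts by an unobserved amount of at most $8/G$, then $\Omega(2^G)$ verifier queries can be necessary, whatever the group size.

> **Note.** Appendix A contains the proofs. The constants $c,C,G_0$ are universal and have not been optimized.

## 2. Background

**Group Relative Policy Optimization.** GRPO (Shao et al., 2024) samples $G$ responses to a prompt and standardizes their rewards. We study the on-policy reward gradient
$$
\hat g_{\rm clean}=\frac1G\sum_{i=1}^G A_i s_i,\qquad A_i=\frac{r_i^*-\bar r}{\sqrt{\bar r(1-\bar r)}},\qquad s_i=\nabla_\theta\log\pi_\theta(o_i\mid q).
$$
Here $\bar r$ is the group mean, and $A_i=0$ if all rewards agree.

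**Done Right GRPO.** Dr.GRPO (Liu et al., 2025) removes the denominator. Its update is linear in the rewards, so the unbiased labels of Natarajan et al. (2013) correct it (El Mansouri et al., 2025). Cai et al. (2025) give related corrections for policy gradients.

**Positioning within prior work.** In a mean-field bandit model, Rad et al. (2026) find that informative flip noise changes the speed of GRPO and leaves its outcome intact. Known negative results concern resampling against a verifier (Stroebl et al., 2024) or errors that can depend on the response (Egashira et al., 2026; Moya et al., 2026). Our main lower bound needs only independent noise with known rates.

Technically, the closest work is on population recovery. Polyanskiy et al. (2017) and De et al. (2017) study the recovery of a distribution on $d$-bit strings from flipped samples. The sample complexity at accuracy $\delta$ is $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$, and our exponent for flips at $n=G$ is theirs. Zhang et al. (2026) determine the tradeoff between prompts and clean rollouts for estimating pass@$k$.

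Our tools are standard: moment matching (Cai and Low, 2011; Wu and Yang, 2016), Chebyshev truncation (Newman and Rivlin, 1976) and U-statistics (Hoeffding, 1948). What we add is a single formula across channels and group sizes, an inapproximability bound for GRPO's prompt weight, and a reduction from that bound to final accuracy.

## 3. Preliminaries on the Noiseless Case

A *task* consists of finite prompt and response sets, a prompt distribution, a policy family $\pi_\theta$, an initialization $\theta_0$, a step size $\gamma$, and a reward $r^*(q,o)\in\{0,1\}$. We normalize by assuming $\|\nabla_\theta\log\pi_\theta(o\mid q)\|\le1$. Everything except $r^*$ is public.

The success probability is $p_\theta(q)=\mathbb E_{o\sim\pi_\theta(\cdot\mid q)}r^*(q,o)$. The *accuracy* is its average over prompts.

The following representation of the mean update is due to Davis and Recht (2025); see also Bay and Yearick (2026).

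**Proposition 3.1 (Prompt weight).** *For $G\ge2$ and a fixed prompt, $\mathbb E\hat g_{\rm clean}=w(p_\theta)\nabla p_\theta$, where*
$$
w(p)=\sum_{k=0}^{G-1}w_k\binom{G-1}{k}p^k(1-p)^{G-1-k},\qquad w_k=\sqrt{\frac{G-1-k}{k+1}}+\sqrt{\frac{k}{G-k}}. \tag{1}
$$
*On $[0,1]$ we have $w(p)=w(1-p)$, $1\le w\le2\sqrt G$ and $|w'|\le2G^{3/2}$. Moreover, with $B\sim{\rm Bin}(G,p)$,*
$$
p(1-p)w(p)=\frac1G\,\mathbb E\sqrt{B(G-B)}\le\sqrt{p(1-p)}. \tag{2}
$$

Write $g(\theta)=\mathbb E_q[w(p_\theta(q))\nabla p_\theta(q)]$. We define success of GRPO through perturbed gradients, as is usual for statistical queries and differentiable learning (Kearns, 1998; Malach et al., 2021).

**Definition 3.2 (Easy task).** A task is *$T$-easy* if every sequence
$$\theta_{t+1}=\theta_t+\gamma\big(g(\theta_t)+e_t\big),\qquad \|e_t\|\le1/T,$$
has accuracy at least $0.9$ at step $T$.

**Proposition 3.3 (From gradients to accuracy).** *Suppose an estimator of $g(\theta)$ from one prompt has bias at most $1/(2T)$ and second moment at most $M_2$, at every $\theta$. Then $T$ steps, each averaging $\lceil40T^3M_2\rceil$ independent copies, solve a $T$-easy task with probability at least $0.9$. In particular, $40T^4$ prompts suffice for clean GRPO.*

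Throughout, we write
$$\ell=\log T,\qquad D=\sqrt{G\ell}.$$

## 4. Noisy GRPO

**Corruption model.** A *channel* is a pair of distinct distributions on an arbitrary score space, with densities $f_0,f_1$ relative to a common measure. Each pair $(q,o)$ has a score $\tilde r(q,o)\sim f_{r^*(q,o)}$, independently across pairs. Asking again returns the same score, as it does with a fixed reward model.

The Bernoulli channel has false-positive rate $\rho^+$ and false-negative rate $\rho^-$, with $\tau=1-\rho^+-\rho^->0$.

**Definition 4.1 (Prompt complexity).** An *$(N,n)$-learner* knows the channel and the public part of the task. It adaptively queries scores of its choice, on at most $N$ prompts and at most $n$ responses per prompt. It then outputs any policy.

A task is *$\kappa$-diffuse* if every prompt, and every response under every $\pi_\theta$, has probability at most $\kappa$.

Let $N^\star(G,T,n)$ be the least $N\ge1$ with the following property. For some $\kappa>0$, some $(N,n)$-learner reaches accuracy $0.9$ with probability at least $2/3$ on every $\kappa$-diffuse, $T$-easy task.

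Diffuseness ensures that on-policy sampling almost never repeats itself, so it sees fresh noise on each rollout.

**Information in a score.** At success probability $p$, a score has density $f_p=(1-p)f_0+pf_1$. Define
$$
I(p)=\int\frac{(f_1-f_0)^2}{f_p},\qquad a(L)=L\min\{I(L),I(1-L)\}\quad(0<L\le\tfrac12). \tag{3}
$$
For Bernoulli flips, $p(1-p)I(p)$ is the square of the gradient attenuation factor $\alpha$ of El Mansouri et al. (2025). Thus $a(L)$ measures the signal retained at distance $L$ from the worse endpoint of $[0,1]$.

**Proposition 4.2 (Retained signal).** *The function $a$ is continuous and nondecreasing, with $0<a\le2$. If $\lambda\ge1$ and $\lambda L\le1/2$, then $a(\lambda L)\le2\lambda a(L)$. Finally,*
$$a(0+)=\min\Big\{\int_{\{f_0=0\}}f_1,\ \int_{\{f_1=0\}}f_0\Big\}.$$

**Theorem 4.3 (Lower bound for every learner).** *Let $G\ge G_0$, $G^{10}\le T\le e^{\sqrt G}$ and $n\le T$. Suppose $L\in[\ell/G,1/2]$ and*
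$$n\sqrt L\,a(L)\le10^{-4}D,\qquad N\le\tfrac1{10}\,2^{D\sqrt L/400}.$$
*For every $\kappa>0$ and every $(N,n)$-learner, there is a $\kappa$-diffuse, $T$-easy task on which the learner's accuracy is at most $0.1$ with probability at least $3/4$. Its policy family is log-linear with $G$ parameters.*

**The hard tasks.** A response makes $G$ binary choices, and one hidden vector of choices solves every prompt. A small fraction of prompts carry hints: one choice slightly changes their success probability. The correct choice helps on some hint prompts and hurts on others.

These effects cancel under every prompt weighting that is a low-degree polynomial in the success probability. They do not cancel under $w$, so clean GRPO finds the hidden vector. Noisy groups reveal almost nothing beyond the low-degree moments.

## 5. Noise Correction

### 5.1 Noise debiasing

For $L\in(0,1)$, define two functions of the score:
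$$h_L=\frac{f_1-f_0}{f_L},\qquad Y_L=L+\frac{h_L}{I(L)}.$$

**Proposition 5.1 (Debiasing).** *We have $\mathbb E[Y_L(\tilde r)\mid r^*]=r^*$. At success probability $p$,*
$${\rm Var}_p(Y_L)\le\frac1{I(L)}\max\Big\{\frac pL,\frac{1-p}{1-L}\Big\}.$$

For binary scores, every $Y_L$ equals the Natarajan correction $(\tilde r-\rho^+)/\tau$. For richer scores, the best choice depends on the difficulty of the prompt.

We estimate the prompt weight directly, without dividing by an estimated standard deviation. For a polynomial $Q$ of degree at most $m$, put
$$U_Q(y_1,\dots,y_m)=\sum_k\frac{Q^{(k)}(0)}{k!}\,\frac{e_k(y_1,\dots,y_m)}{\binom mk},$$
where $e_k$ is the elementary symmetric polynomial. On independent inputs of mean $p$, this has mean $Q(p)$. The $e_k$ can be computed in $O(m^2)$ arithmetic operations.

> **Algorithm 1: Polynomial noise correction for one prompt**
>
> **Input:** group size $n$, level $L\le1/2$, polynomial $Q$.
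>
> 1. Sample and score three independent blocks of $m=\lfloor n/3\rfloor$ responses.
> 2. On block 1, compute $\sum_i h_{1/2}(\tilde r_i)$. Set $Y=Y_L$ if the sum is nonpositive, and $Y=Y_{1-L}$ otherwise.
> 3. On block 2, compute $\hat w=U_Q(Y(\tilde r_1),\dots,Y(\tilde r_m))$.
> 4. On block 3, compute $\hat v=\frac1m\sum_iY_{1/2}(\tilde r_i)s_i$.
>
> **Output:** $\hat g=\hat w\,\hat v$.

**Theorem 5.2 (Gradient analysis).** *Let $G\ge2$, $T\ge G^{10}$, $0<L\le1/2$ and $n\sqrt L\,a(L)\ge10^4D$. Let $Q$ be the Chebyshev expansion of $w$ on $[0,1]$, truncated at degree $\lceil3D\rceil$. With independent noise across rollouts, Algorithm 1 satisfies, for every prompt and every $\theta$,*
$$\|\mathbb E\hat g-\mathbb E\hat g_{\rm clean}\|\le\frac1{2T},\qquad \mathbb E\|\hat g\|^2\le36\,G\,e^{32D\sqrt L}.$$

The conditions of Theorems 4.3 and 5.2 meet at the same scale. This gives our main result.

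**Theorem 5.3 (The price of noise).** *Fix any channel. Let $G\ge G_0$, $G^{10}\le T\le e^{\sqrt G}$ and $CD/I(1/2)\le n\le T$. Define*
$$L_\star=\min\big\{L\in[\ell/G,1/2]:\ n\sqrt L\,a(L)\ge D\big\},\qquad K=D\sqrt{L_\star}.$$
*Then*
$$\boxed{\ T^{-1}e^{cK}\ \le\ N^\star(G,T,n)\ \le\ e^{CK}.\ }$$
*Minibatch gradient ascent with Algorithm 1 attains the upper bound.*

Since $K\ge\log T$, the theorem says $\log(TN^\star)=\Theta(K)$. Off-policy queries, adaptive allocation within the cap and unlimited computation can improve on Algorithm 1 only by a constant factor in this exponent.

**Corollary 5.4 (Critical group size).** *Under the assumptions of Theorem 5.3, set $n_c=G/a(\ell/G)$. Then*
$$\Big(\frac{n_c}{2n}\Big)^{1/3}\le\frac K\ell\le\max\Big\{1,\frac{n_c}n\Big\}.$$
*Hence $N^\star=T^{O(1)}$ if and only if $n=\Omega(n_c)$. For a fixed channel, $N^\star(G,G^{10},G)$ is polynomial in $G$ if and only if $a(0+)>0$.*

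By Proposition 4.2, the last condition asks for certificates on both sides. Correct responses must sometimes receive a score that incorrect ones never receive, and conversely.

Slightly larger groups remove both the bias and the polynomial overhead.

**Proposition 5.5 (Exact recovery).** *Let $G\ge2$ and $n\ge2000\,G/a(1/G)$. With independent noise across rollouts, Algorithm 1 with $Q=w$ and $L=1/G$ satisfies $\mathbb E\hat g=\mathbb E\hat g_{\rm clean}$ and $\mathbb E\|\hat g\|^2\le76$.*

This group size is $O(n_c\log T)$, again by Proposition 4.2.

### 5.2 Flip rates

For the Bernoulli channel, write
$$v=\frac{\rho^+(1-\rho^+)+\rho^-(1-\rho^-)}{\tau^2}.$$

**Corollary 5.6 (Known flip rates).** *Under the assumptions of Theorem 5.3, with $n\ge G$,*
$$\log(TN^\star)=\Theta\Big(\ell+\big(vG^2\ell^2/n\big)^{1/3}\Big).$$
*Suppose further that the rates are fixed and not both zero, and that $T$ is polynomial in $G$. Then $N^\star(G,T,G)=\exp(\Theta(G^{1/3}\log^{2/3}G))$, and $N^\star$ is polynomial exactly when $n=\Omega(G^2/\log G)$.*

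Combine this with Proposition 3.3. At group size $G$, no estimator has both polynomial second moment and bias at most $1/(2G^{10})$ on all tasks. This covers every refinement of the plug-in variance correction. Dr.GRPO has no such obstruction, since $Y_{1/2}(\tilde r)s$ is unbiased for $\nabla p_\theta$ from a single rollout.

El Mansouri et al. (2025) leave the estimation of prompt-dependent rates to future work. Without per-prompt side information, even a small variation can be fatal.

**Theorem 5.7 (Unknown flip rates).** *Let $G\ge G_0$, $T\ge G^{10}$, $\tau>0$ and $\rho^-\ge8/G$. Suppose each prompt uses one of the two known pairs*
$$(\rho^+,\rho^-),\qquad(\rho^++8\tau/G,\ \rho^--8\tau/G),$$
*and the learner is not told which. Consider any $\kappa>0$ and any learner making at most $2^G/20$ queries, with no per-prompt cap. There are a $\kappa$-diffuse, $T$-easy task and an assignment of pairs for which its accuracy is at most $0.1$ with probability at least $3/4$.*

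## 6. Examples

Table 1 evaluates Theorem 5.3 for fixed channels, with $T=G^{10}$ and hence $\ell\asymp\log G$. Entries are orders of magnitude, with constants depending on the channel.

**Table 1.** The price of four verifiers.

| Verifier | $a(L)$ | Critical group size | $\log(TN^\star)$ at $n=G$ |
|---|---|---|---|
| Correct, or abstains at a fixed rate | $1$ | $G$ | $\ell$ |
| Beta scores, $0<\beta<1/2$ | $L^{\beta/(1-\beta)}$ | $G(G/\ell)^{\beta/(1-\beta)}$ | $\ell(G/\ell)^{\beta/(1+\beta)}$ |
| Gaussian scores with equal variances | $L$ | $G^2/\ell$ | $G^{1/3}\ell^{2/3}$ |
| Bernoulli flips, $v>0$ | $L$ | $G^2/\ell$ | $G^{1/3}\ell^{2/3}$ |

The Beta scores have $f_0(y)=\beta y^{\beta-1}$ and $f_1(y)=f_0(1-y)$ on $(0,1)$. They realize every exponent between $0$ and $1/3$. Thresholding them at a fixed interior point produces the last row. Binarizing a reward model can therefore raise the critical group size by a polynomial factor.

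## 7. Limitations and Future Work

The lower bounds are worst-case and asymptotic, and their constants are large. The hard tasks rely on weak hints that nearly cancel. We ran no experiments and do not claim that natural tasks behave this way.

The cap $n$ counts all scores on a prompt over the whole run. Independent rescoring of the same response falls outside the model, and would allow denoising by repeated judgments. The upper bounds assume a known class-conditional channel. We do not analyze clipping, KL penalties or response-dependent errors.

It remains open to find the constant in the exponent, and natural conditions on a task under which smaller groups suffice.

## 8. Conclusion

Under a per-prompt cap and a known channel, the worst-case cost of recovering GRPO is governed by the Fisher information near success probabilities $0$ and $1$. For fixed Bernoulli noise, one must either nearly square the group size or use superpolynomially many prompts. A polynomial estimator of the prompt weight achieves this tradeoff up to constants in the exponent.

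## Impact Statement

This work is theoretical. It may inform the design of verifiers and rollout budgets, and we see no specific risk arising from it.

## References

- Bay, Y. Y. and Yearick, K. A. (2026). GRPO, Dr. GRPO, and DAPO are three operations on one number. arXiv:2607.00152.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Cai, X.-Q., Wang, W., Liu, F., Liu, T., Niu, G. and Sugiyama, M. (2025). Reinforcement learning with verifiable yet noisy rewards under imperfect verifiers. arXiv:2510.00915.
- Davis, D. and Recht, B. (2025). What is the objective of reasoning with reinforcement learning? arXiv:2510.13651.
- De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
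- Egashira, K. et al. (2026). Delay, plateau, or collapse: Evaluating the impact of systematic verification error on RLVR. arXiv:2605.02909.
- El Mansouri, O., Izzati, F. A., Seddik, M. E. A. and Lahlou, S. (2025). Noise-corrected GRPO: From noisy rewards to unbiased gradients. arXiv:2510.18924.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*.
- Liu, Z. et al. (2025). Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783.
- Malach, E., Kamath, P., Abbe, E. and Srebro, N. (2021). Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*.
- Moya, C., Thornley, E. and Lin, G. (2026). Verifier errors in RLVR: Reward hacking, limits of feedback, and selective control. arXiv:2609.35677.
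- Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Rad, A. et al. (2026). Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. arXiv:2601.04411.
- Shao, Z. et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Stroebl, B., Kapoor, S. and Narayanan, A. (2024). Inference scaling fLaws: The limits of LLM resampling with imperfect verifiers. arXiv:2411.17501.
- Trefethen, L. N. (2019). *Approximation Theory and Approximation Practice*. SIAM.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
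- Zhang, J., Wen, X. and Chen, Y. (2026). Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876.

## Appendix A. Proofs

**Tools.** For complex $z$, write $\Gamma(z)=|z|+|1-z|$, and let $E_\sigma=\{z:\Gamma(z)\le\cosh\sigma\}$. Let $\mathcal T_j$ denote the Chebyshev polynomials. We use two classical inequalities of Bernstein (DeVore and Lorentz, 1993; Trefethen, 2019). For a polynomial $Q(z)=\sum_jc_j\mathcal T_j(1-2z)$,
$$
|c_j|\le2e^{-j\sigma}\max_{E_\sigma}|Q|,\qquad \max_{E_\sigma}|Q|\le e^{\sigma\deg Q}\max_{[0,1]}|Q|. \tag{4}
$$
If $p\in[0,1]$ and $|z-p|\le r$, then
$$
\Gamma(z)\le1+\min\Big\{2r,\ \frac{r^2}{2p(1-p)}\Big\}. \tag{5}
$$
The first bound is the triangle inequality. For the second, add $|z|\le p+{\rm Re}(z-p)+r^2/(2p)$ to its counterpart for $1-z$. Finally, (1) gives
$$
|w(z)|\le\Gamma(z)^{G-1}\,w\big(|z|/\Gamma(z)\big)\le2\sqrt G\,\Gamma(z)^G. \tag{6}
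$$

### Proof of Proposition 3.1

Suppose $k$ of the other $G-1$ responses are correct. The advantage of response $i$ is $\sqrt{(G-1-k)/(k+1)}$ if it is correct, and $-\sqrt{k/(G-k)}$ otherwise. Since $\mathbb Es_i=0$ and $\mathbb E[r_i^*s_i]=\nabla p_\theta$, we obtain (1).

The coefficients satisfy $w_k=w_{G-1-k}$ and $w_k\le2\sqrt G$. Also $w_k\ge1$: one of its terms is at least $1$, except when $k=(G-1)/2$, where both exceed $1/2$. Differentiating (1) gives $|w'|\le(G-1)\max_k|w_{k+1}-w_k|\le2G^{3/2}$.

Put $\hat\sigma=\sqrt{B(G-B)}/G$, where $B$ counts the correct responses. Then
$$\frac1G\sum_iA_ir_i^*=\hat\sigma=-\frac1G\sum_iA_i(1-r_i^*).$$
Taking expectations gives $w(p)=\mathbb E\hat\sigma/p+\mathbb E\hat\sigma/(1-p)$. This is the identity in (2), and Jensen's inequality gives the bound. ∎

### Proof of Proposition 3.3

Given the past, Chebyshev's inequality shows that a batch average is farther than $1/(2T)$ from its mean with probability at most $1/(10T)$. Take a union bound over the $T$ steps. For clean GRPO, $\|\hat g_{\rm clean}\|\le\frac1G\sum_i|A_i|\le1$. ∎

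### Proof of Proposition 4.2

The function
$$pI(p)=\int\frac{(f_1-f_0)^2}{f_1+f_0(1-p)/p}$$
is positive and nondecreasing. Symmetrically, $(1-p)I(p)$ is nonincreasing. Hence $I$ is continuous and $a$ is nondecreasing. The same facts give $I(\lambda L)\le2I(L)$ and $I(1-\lambda L)\le2I(1-L)$.

Next, $a(1/2)=\int(f_1-f_0)^2/(f_0+f_1)\le2$. The limit at $0$ follows by dominated convergence, with dominating function $f_0+f_1$. ∎

### Proof of Theorem 4.3

We first show that $w$ has a sizable high-order component on short intervals.

**Lemma A.1.** *Let $k$ be an integer with $10\le k\le\sqrt G/4$, and let $32k/G\le\lambda\le1$. Write $w(\lambda y)=\sum_jc_j\mathcal T_j(1-2y)$. Then some $j>\frac16\sqrt{G\lambda k}$ satisfies*
$$|c_j|\ge c_*:=\frac{e^{-126k}}{4G^{3/2}}.$$

*Proof.* **Step 1: A finite difference.** Put $u(x)=\sqrt x$ and $A(x)=\sqrt{G-x}$, and let $\Delta$ be the forward difference. From $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-xt})t^{-3/2}dt$, we get for $i\ge1$ and $x\ge0$
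$$|\Delta^iu(x)|=\frac1{2\sqrt\pi}\int_0^\infty e^{-xt}(1-e^{-t})^it^{-3/2}dt\le1.$$
For $t\ge\log2k$ we have $(1-e^{-t})^k\ge1/2$. Therefore
$$|\Delta^ku(0)|\ge\frac1{2\sqrt{\pi\log2k}}\ge\frac1{4\sqrt k}.$$
For $1\le i\le k$, the mean value theorem gives $|\Delta^iA(0)|\le i!\sqrt G\,(G-k)^{-i}$. Now use the product rule
$$\Delta^k(Au)(0)=\sum_{i=0}^k\binom ki\Delta^iA(0)\,\Delta^{k-i}u(i).$$
The terms with $i\ge1$ have total absolute value at most
$$\sqrt{kG}\sum_{i\ge1}\Big(\frac k{G-k}\Big)^i\le\sqrt{kG}\,\frac{2k}G\le\frac{\sqrt G}{8\sqrt k}.$$
Hence $|\Delta^k(Au)(0)|\ge\sqrt G/(8\sqrt k)$.

**Step 2: Growth on a circle.** By (2), the coefficient of $z^k$ in $z(1-z)w(z)$ is $G^{-1}\binom Gk\Delta^k(Au)(0)$. Its modulus is at least $(G/k)^k/(8\sqrt{kG})$.

Put $r=8k/G$. On $|z|=r$ we have $|z(1-z)|\le2r$, so Cauchy's estimate gives
$$
\max_{|z|=r}|w(z)|\ge\frac{\sqrt G\,8^k}{128k^{3/2}}>4\sqrt G\,e^k. \tag{7}
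$$
The last inequality uses $k\ge10$.

**Step 3: Small coefficients contradict this growth.** Set $J=\frac16\sqrt{G\lambda k}$ and $\sigma=2\sqrt{r/\lambda}\le1$. Then $J\sigma\le k$ and $G\lambda\sigma^2=32k$. By (5), $z/\lambda\in E_\sigma$ whenever $|z|=r$.

For $y\in E_{2\sigma}$,
$$\Gamma(\lambda y)\le1+\lambda(\cosh2\sigma-1)\le1+4\lambda\sigma^2.$$
So (4) and (6) give $|c_j|\le4\sqrt G\,e^{128k-2j\sigma}$.

Suppose $|c_j|<c_*$ for all $j>J$. The geometric mean of the two bounds gives $|c_j|e^{j\sigma}\le e^k/\sqrt G$ for these $j$. There are at most $G$ such terms, so together they contribute at most $\sqrt G\,e^k$ on $E_\sigma$.

The remaining terms form a polynomial of degree at most $J$. It is bounded on $[0,1]$ by $2\sqrt G+Gc_*\le3\sqrt G$, and hence on $E_\sigma$ by $3\sqrt G\,e^k$. The two contributions contradict (7). ∎

Next we turn indistinguishable hints into a hard task. Fix $\delta\in(0,1]$ and put $\eta=\delta/(8G^{3/2})$.

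A *hint law* is a distribution of $X\in[\eta,1-\eta]$, a sign $S\in\{\pm1\}$ and a channel. The channel is the given one except in Theorem 5.7.

For $\epsilon\in\{\pm1\}$, let $\Lambda_\epsilon$ be the law of two lists of $n$ scores generated as follows. Draw once from the hint law. Then draw the scores independently, at success probability $X+\epsilon\eta S$ in the first list and $X-\epsilon\eta S$ in the second.

**Lemma A.2.** *Let $G\ge G_0$, $\delta^2\ge G^5/T$ and $\mathbb E[Sw(X)]\ge\delta$. Suppose an $(N,n)$-learner makes at most $2^G/20$ queries, and $N\cdot{\rm TV}(\Lambda_+,\Lambda_-)\le1/10$. Then the conclusion of Theorem 4.3 holds for this learner.*

*Proof.* **Step 1: The task.** Take a large integer $M\ge1/\kappa$. Prompts are uniform on $[G]\times[M]$, and $i$ denotes a prompt's first coordinate. Responses are pairs $(b,\omega)\in\{\pm1\}^G\times[M]$. Set
$$\pi_\theta(b,\omega\mid q)\propto\exp\big(\langle\theta,b\rangle/(2\sqrt G)\big),\qquad\theta_0=0,\qquad\gamma=1.$$
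The log-likelihood gradient is $(b-\mathbb Eb)/(2\sqrt G)$, which has norm at most $1$. The task is $\kappa$-diffuse.

Draw $u$ uniformly from $\{\pm1\}^G$. Independently, make each prompt a hint prompt with probability $1/20$, and give it its own draw from the hint law. Other prompts have $X=S=0$ and the given channel.

Set $r^*(q,(b,\omega))=1$ if $b=u$. Draw all other rewards independently from ${\rm Bernoulli}(X+\eta Su_ib_i)$.

**Step 2: The mean update.** Put
$$\nu_j=\tanh\big(u_j\theta_j/(2\sqrt G)\big),\qquad x=\pi_\theta(b=u)=\prod_j\frac{1+\nu_j}2.$$
Averaged over the Bernoulli rewards, the success probability of a prompt is
$$\bar p=X+\eta S\nu_i+x(1-X-\eta S).$$
In particular $|\bar p-X|\le\eta+x$. Let $\bar g=\mathbb E[w(\bar p)\nabla\bar p]$, where the expectation is over $(i,X,S)$. Differentiation gives
$$
2\sqrt G\,u_j\bar g_j=(1-\nu_j)\,x\,\mathbb E\big[w(\bar p)(1-X-\eta S)\big]+(1-\nu_j^2)\frac{\eta}{20G}\,\mathbb E\big[Sw(\bar p)\mid\text{hint},\,i=j\big].
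$$
The first expectation is at least $19/20$, because its integrand is nonnegative and is at least $1$ on prompts without hints. The second is at least
$$\delta-2G^{3/2}(\eta+x)\ge\delta/2-2G^{3/2}x.$$
The resulting negative term has size at most $(1-\nu_j)x\delta/(40G)$, so the first term absorbs it. Thus, for every $\theta$,
$$
u_j\bar g_j(\theta)\ge(1-\nu_j^2)\frac{\delta^2}{640G^3}\ge0. \tag{8}
$$

**Step 3: The task is easy.** We claim that $\sup_\theta\|g-\bar g\|\to0$ in probability as $M\to\infty$.

Apply Hoeffding's inequality and a union bound over the $GM2^G$ pairs $(q,b)$. All reward averages over $\omega$ then converge uniformly to their means. This lets us replace $p_\theta$ and its gradient by $\bar p$ and its gradient, uniformly in $q$ and $\theta$.

Next, $w(\bar p)\nabla\bar p$ is a polynomial in $\nu\in[-1,1]^G$ whose degree and coefficients are bounded independently of $M$. The law of large numbers over prompts, applied to each coefficient, proves the claim.

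For large $M$, with probability at least $0.9$, we therefore have $\sup_\theta\|g-\bar g\|\le1/T$ and a hint fraction of at most $0.06$. Call such a task *good*.

On a good task, consider any sequence in Definition 3.2. Each step changes $u_j\theta_j$ by the nonnegative drift (8) plus an error of size at most $2/T$. So $u_j\theta_j$ never falls by more than $2$ over any time interval.

Let $H=\sqrt G\log(10G)$. While $u_j\theta_j\in[-2,H+2]$, we have $1-\nu_j^2\ge1/(30G)$. If it stayed there for all $T$ steps, the total drift would be at least
$$\frac{T\delta^2}{19200\,G^4}\ge\frac G{19200}>H+4,$$
which is impossible. So it exceeds $H+2$ at some time, and is at least $H$ at time $T$. Each bit then differs from $u_j$ with probability at most $1/(10G)$, so $x\ge0.9$. Every good task is thus $T$-easy.

**Step 4: The learner fails.** Let $\mathcal E$ be the event that the learner queries a response with $b=u$, or outputs a policy whose average mass on $b=u$ is at least $0.02$. On a good task, outside $\mathcal E$, its accuracy is at most $0.06+0.02$.

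First modify the experiment so that responses with $b=u$ follow the same Bernoulli rule as the others. The two experiments can be coupled to agree until such a response is queried. Hence $\Pr(\mathcal E)$ is unchanged.

In the modified experiment, given a prompt's draw from the hint law, its scores are independent and their laws depend only on $b_i$. We can therefore answer all queries from two lists of $n$ scores, drawn when the prompt is first touched. Given $u$, these lists are independent across prompts, with law
$$\tfrac{19}{20}f_0^{\otimes2n}+\tfrac1{20}\Lambda_{u_i}.$$

Now replace $\Lambda_{u_i}$ by $\Lambda_+$. Coupling at each first touch shows that $\Pr(\mathcal E)$ changes by at most $N\cdot{\rm TV}(\Lambda_+,\Lambda_-)\le0.1$.

After this replacement, the queries and the output are independent of $u$. A union bound and Markov's inequality give $\mathcal E$ probability at most $1/20+50\cdot2^{-G}$.

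So $\Pr(\mathcal E)\le0.2$ in the original experiment, and $\Pr(\mathcal E\mid\text{good})<1/4$. By averaging, some good task has the required property. ∎

**Completing the proof of Theorem 4.3.** Assume $a(L)=LI(L)$. In the other case, replace $X$ by $1-X$ and $f_L$ by $f_{1-L}$ below, using the symmetry of $w$.

Set $k=\lceil\ell/2000\rceil$ and $\lambda=L/2$. For $G\ge G_0$ we have $10\le k\le\ell/1000$, so Lemma A.1 applies. It gives an index $j>D\sqrt L/400$ with
$$|c_j|\ge4\delta,\qquad \delta=\frac{e^{-126k}}{16G^{3/2}}.$$
The condition $\delta^2\ge G^5/T$ holds, because $256G^8e^{252k}\le256e^{252}T^{0.926}\le T$ for large $G$.

Draw $\varphi$ uniformly from $[0,\pi]$, and define the hint law by
$$X=\eta+\tfrac L4(1-\cos\varphi),\qquad\mathbb E[S\mid\varphi]={\rm sign}(c_j)\cos j\varphi.$$
By orthogonality, $\mathbb E[S\,P(X)]=0$ for every polynomial $P$ of degree less than $j$. Also
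$$\mathbb E[Sw(X)]\ge|c_j|/2-2G^{3/2}\eta\ge\delta.$$
Since $4\eta\le L$, both $X+\eta$ and $X-\eta$ lie in $[0,L]$.

Use $f_p/f_L=1+(p-L)h_L$ to expand the density of $\Lambda_\epsilon$ relative to $f_L^{\otimes2n}$. Under $f_L$, the function $h_L$ has mean $0$ and variance $I(L)$. Products of $h_L$ over distinct subsets of coordinates are therefore orthogonal.

A subset with $t_1$ coordinates in the first list and $t_2$ in the second has coefficient
$$\mathbb E\big[(X+\epsilon\eta S-L)^{t_1}(X-\epsilon\eta S-L)^{t_2}\big].$$
Its modulus is at most $L^t$, where $t=t_1+t_2$. The integrand has the form $P_0(X)+\epsilon SP_1(X)$ with $\deg P_1<t$. So the coefficient does not depend on $\epsilon$ when $t\le j$.

By assumption, $nL^2I(L)\le10^{-4}D\sqrt L\le0.04j$. Cauchy–Schwarz gives
$$
{\rm TV}(\Lambda_+,\Lambda_-)^2\le\sum_{t>j}\binom{2n}t\big(L^2I(L)\big)^t\le\sum_{t>j}(0.08e)^t\le4^{-j}.
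$$
Thus $N\cdot{\rm TV}\le1/10$. The total number of queries is at most $Nn\le2^{G^{3/4}}e^{\sqrt G}\le2^G/20$. Lemma A.2 applies. ∎

### Proof of Proposition 5.1

Since $f_p=f_L+(p-L)(f_1-f_0)$, we have $\mathbb E_ph_L=(p-L)I(L)$. Hence $\mathbb E_pY_L=p$ for all $p\in[0,1]$, including the endpoints.

The function $V(p)={\rm Var}_p(Y_L)$ is nonnegative and concave, and $V(L)=1/I(L)$. Concavity gives $V(p)\le V(L)\,p/L$ for $p\ge L$, and $V(p)\le V(L)(1-p)/(1-L)$ for $p\le L$. ∎

### Proof of Theorem 5.2

**Step 1: The second moment of $U_Q$.** Let $y_1,\dots,y_m$ be i.i.d. with mean $p\in[0,1]$ and variance at most $V$, where $V>0$. Then
$$U_Q(y)=\sum_k\frac{Q^{(k)}(p)}{k!}\,\frac{e_k(y_1-p,\dots,y_m-p)}{\binom mk},$$
because both sides are symmetric, affine in each variable, and equal on the diagonal.

The summands are orthogonal. The $k$th has second moment at most $(Q^{(k)}(p)/k!)^2(kV/m)^k$. For any radii $r_k\ge e\sqrt{kV/m}$, Cauchy's estimate gives
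$$
\mathbb EU_Q^2\le Q(p)^2+\sum_{k\ge1}e^{-2k}\max_{|z-p|=r_k}|Q(z)|^2. \tag{9}
$$

Suppose $\deg Q\le d\le m$, and take $r_k=e\sqrt{kV/m}$. Put
$$A=\Big(\frac{d^4V}m\Big)^{1/3},\qquad B=\frac{d^2V}{mp(1-p)}.$$
By (4), (5) and $\cosh\sigma\ge1+\sigma^2/2$, the maximum in (9) is at most
$$\max_{[0,1]}|Q|^2\cdot\exp\Big(\min\big\{4\sqrt e\,k^{1/4}A^{3/4},\ 2e\sqrt{kB}\big\}\Big).$$
By the arithmetic–geometric mean inequality, the two exponents are at most $k+6A$ and $k+8B$. Summing over $k$ yields
$$
\mathbb EU_Q^2\le2\max_{[0,1]}|Q|^2\,e^{8\min\{A,B\}}. \tag{10}
$$

**Step 2: The first block.** We have $|h_{1/2}|\le2$. Since $f_p\le2f_{1/2}$, also $\mathbb E_ph_{1/2}^2\le2I(1/2)$. If $p>3/4$, then $\mathbb E_ph_{1/2}\ge I(1/2)/4$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E_pe^{-h_{1/2}/16}\le1-I(1/2)/128$. Since $I(1/2)\ge2a(L)$,
$$
\Pr(Y_L\text{ is selected})\le e^{-ma(L)/64}\qquad(p>3/4). \tag{11}
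$$
The same bound holds for selecting $Y_{1-L}$ when $p<1/4$.

**Step 3: The third block.** By Proposition 5.1, $\mathbb E\hat v=\nabla p$ and $\mathbb EY_{1/2}^2\le1+2/I(1/2)\le3/a(L)$. Also $\|\nabla p\|^2=\|\mathbb E[(r^*-p)s]\|^2\le p(1-p)$. Hence
$$
\mathbb E\|\hat v\|^2\le p(1-p)+\frac3{ma(L)}. \tag{12}
$$

**Step 4: Bias.** Put $d=\lceil3D\rceil\le4D$. The assumption gives $m\sqrt L\,a(L)\ge512d$, so $m\ge d$. Both choices of $Y$ are unbiased and the blocks are independent. Thus $\mathbb E\hat g=Q(p)\nabla p$.

Apply (4) and (6) with $\sigma=j/G$, using $\cosh\sigma\le e^{\sigma^2/2}$. The $j$th Chebyshev coefficient of $w$ has modulus at most $4\sqrt G\,e^{-j^2/(2G)}$. Therefore
$$\max_{[0,1]}|w-Q|\le4G^{3/2}T^{-9/2}\le\frac1{2T},\qquad\max_{[0,1]}|Q|\le3\sqrt G.$$

**Step 5: Second moment.** Consider the branch $Y=Y_L$. Proposition 5.1 allows $V=2\max\{p,L\}/a(L)$, so
$$\frac Vm\le\frac{\max\{p,L\}\sqrt L}{256\,d}.$$
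There are three cases.

- If $p\le L$, then $A\le d\sqrt L$.
- If $L<p\le3/4$, then $B\le d\sqrt L$.
- If $p>3/4$, then $A\le d$, and by (11) the branch has probability at most $e^{-8d}$.

By (10), the branch always contributes at most $18Ge^{8d\sqrt L}$ to $\mathbb E\hat w^2$. The other branch is symmetric. Finally, (12) is at most $1$, and $\hat v$ is independent of $\hat w$. ∎

### Proof of Theorem 5.3

Write $\psi(L)=\sqrt L\,a(L)$. It is continuous, and $\psi(\lambda L)\ge\sqrt\lambda\,\psi(L)$ for $\lambda\ge1$. Taking $C\ge3\cdot10^4$ ensures $n\psi(1/2)\ge10^4D$, so $L_\star$ exists.

*Upper bound.* Put $L=\min\{10^8L_\star,1/2\}$. Then $n\psi(L)\ge10^4D$ and $D\sqrt L\le10^4K$. With fresh noise, Theorem 5.2 and Proposition 3.3 give success probability at least $0.9$. The number of prompts is $N\le e^{CK}$, because $K\ge\log T\ge\log G$.

Let the learner abort if a prompt repeats, or if a response repeats within a group. Until that happens, its scores have the same law as fresh noise. The abort probability is at most $\kappa(N^2+Nn^2)$, which is below $0.1$ for small $\kappa$.

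*Lower bound.* If $L_\star<10^8\ell/G$, then $K<10^4\ell$, and the claim is trivial for $c\le10^{-4}$.

Otherwise $n\psi(L_\star)=D$ by minimality. Theorem 4.3 then applies at $L=10^{-8}L_\star$ and gives $N^\star>\frac1{10}2^{K/(4\cdot10^6)}$. ∎

### Proof of Corollary 5.4

Write $L=x^2\ell/G$ with $x\ge1$, so that $D\sqrt L=x\ell$. Proposition 4.2 gives
$$x\,\frac n{n_c}\le\frac{n\psi(L)}D\le2x^3\frac n{n_c}.$$
At $x=K/\ell$ the middle term is at least $1$, and it equals $1$ unless $x=1$. This proves both inequalities.

For a fixed channel, $T=G^{10}$ and $n=G$ satisfy the assumptions of Theorem 5.3 when $G$ is large. In that case $n_c=O(G)$ exactly when $a(0+)>0$. ∎

### Proof of Proposition 5.5

We have $ma(1/G)\ge600G$, so $m\ge G$ and the estimator is exactly unbiased. Consider the branch $Y=Y_{1/G}$, and put $p_+=\max\{p,1/G\}$. Proposition 5.1 allows $V/m=p_+/(300G)$.

Suppose $p\le3/4$, and use (9) with $r_k=\frac16\sqrt{kp_+/G}$. On $|z-p|=r_k$, inequality (5) gives $\Gamma(z)^{2G}\le e^k$. Put $p'=|z|/\Gamma(z)$.

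- If $k\ge Gp_+$, then $w(p')^2\le4G\le4k/p_+$.
- If $k<Gp_+$, then $p_+=p$ and $r_k\le p/6\le1/8$. Thus $|z|\ge5p/6$, $|1-z|\ge1/8$ and $\Gamma(z)\le5/4$. So $p'(1-p')\ge p/15$, and (2) gives $w(p')^2\le15/p_+$.

By (6), $|w(z)|^2\le15ke^k/p_+$ in both cases. Also $w(p)^2\le4/p_+$, so (9) is at most $19/p_+$. Since (12) is at most $2p_+$, the branch contributes at most $38$ to $\mathbb E\|\hat g\|^2$.

If $p>3/4$, use (10) with $d=G$, for which $A\le G$. By (11) and (12), the contribution is at most $8Ge^{8G}e^{-9G}\le38$. The other branch is symmetric. ∎

### Proof of Corollary 5.6

Let $\mu=\rho^++\tau p$. The variance decomposition of El Mansouri et al. (2025) reads
$$\frac1{I(p)}=\frac{\mu(1-\mu)}{\tau^2}=p(1-p)+\frac{(1-p)\rho^+(1-\rho^+)+p\,\rho^-(1-\rho^-)}{\tau^2}.$$
Hence $L/(L+v)\le a(L)\le2L/(L+v)$.

With $x=D\sqrt L$, the ratio $D/(n\psi(L))$ is within a factor $2$ of
$$\frac{D^2}{nx}+\frac{vD^4}{nx^3}.$$
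So $K\asymp\ell+D^2/n+(vD^4/n)^{1/3}$. When $n\ge G$, the middle term is at most $\ell$. ∎

### Proof of Theorem 5.7

Take $\delta=1$, and use the first pair of rates on prompts without hints. The hint law has two equally likely atoms:

- $S=+1$ and $X=\eta$, with the second pair of rates;
- $S=-1$ and $X=\eta+8/G$, with the first pair.

In both cases the two lists have acceptance probabilities
$$\rho^++\tau(\eta+8/G)\pm\tau\eta\epsilon S.$$
Changing $\epsilon$ exchanges the two mixture components. Thus $\Lambda_+=\Lambda_-$ for every $n$.

By Proposition 3.1, $w(\eta)\ge\sqrt{G-1}-1/4$ and $w(\eta+8/G)\le\sqrt G/2$. So $\mathbb E[Sw(X)]\ge1$ for large $G$. Apply Lemma A.2 with $N$ and $n$ both equal to the query budget. ∎

### Computation of Table 1

A verifier that abstains with probability $\varepsilon<1$ has $I(p)=(1-\varepsilon)/(p(1-p))$, so $a\asymp1$.

For Gaussian scores, both $\chi^2$-divergences between $f_0$ and $f_1$ are finite. Thus $I$ is bounded above. It is at least $I(1/2)/2$, so $a(L)\asymp L$.

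For Beta scores, $I(L)=I(1-L)$, and the region $y\le3/4$ contributes $O(1)$ to $I(L)$. Put $x=1-y$ and split the remaining integral at $x=L^{1/(1-\beta)}$. This gives
$$I(L)\asymp\int_0^{1/4}\frac{x^{2\beta-2}}{1+Lx^{\beta-1}}\,dx\asymp L^{(2\beta-1)/(1-\beta)}.$$

Finally, suppose $a(L)\asymp L^s$. Then $n_c\asymp G(G/\ell)^s$, and at $n=G$ the definition of $L_\star$ gives $K\asymp\ell(G/\ell)^{s/(1+2s)}$. ∎
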